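# Conditions for Global Validity of the Swing Equations for Machine-Matched Converters with Arbitrarily Slow Line Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the classical swing equations correctly predict the behavior of several grid-forming converters under matching control, coupled by a balanced, linear, dissipative network. The usual justification requires network transients to decay quickly. We show that matching control removes this requirement. Suppose that the swing dynamics are slow compared with the AC frequency, and that the ringing of the network is bounded, as it is in every RL network. Then the attractors of the swing model persist, uniformly in the network time constants. If the swing model has hyperbolic equilibria and a strict Lyapunov function, every solution of the full electromagnetic model converges, and corresponding steady states have the same stability type. For RLC networks with sufficiently small losses and no subsynchronous or synchronous resonance, slowness is replaced by a local condition that holds for any inertia: each per-unit droop is less than twice the per-unit filter reactance. For nondegenerate power flows, this gives global convergence at light load and validates the energy-function method at any DC-side loading. The constant two is optimal. Finally, under mild side conditions, a subsynchronous resonance, or a voltage amplitude that grows less than proportionally with frequency, destabilizes every near-nominal steady state of a low-loss network.

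## 1. Introduction

Most of what is known about synchronization in power systems concerns the swing equations, in which the network is replaced by its admittance matrix at nominal frequency. The standard justification is singular perturbation theory, which assumes that electromagnetic transients die out before the angles move (Curi et al., 2017). However, a direct-current offset in a line decays with time constant $L/R$, which is longest in the low-loss networks that the swing equations are meant to describe. Converters, moreover, can move their angles within milliseconds.

The difficulty is real. Line dynamics destabilize droop-controlled inverters that the phasor model declares stable (Vorobev et al., 2018). Without active damping, the admissible droop is roughly twice the per-unit resistance (Zhao et al., 2024). For dispatchable virtual oscillators, Groß et al. (2019) prove almost global stability with dynamic lines, assuming a uniform ratio $L/R$ and a gain bound inversely proportional to it. Groß (2022) and Saba and Groß (2026) treat line dynamics in small-signal models. For synchronous machines (SMs), Caliskan and Tabuada (2015) and Venezian and Weiss (2016) show that reduced models can mislead.

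The matching control of Arghir et al. (2017) makes a converter exactly equivalent to an SM with constant excitation. Its stability analysis covers one converter and leaves networks open. Jouini and Sun (2020) obtain local results for networks, and Jiang (2026) proves local orbital stability of SM networks with an added angle feedback. For one SM on an infinite bus, almost global results are due to Barabanov et al. (2017) and Natarajan and Weiss (2018). The latter rewrite the machine as an exactly forced pendulum, which is the closest precedent for our starting point. It is also classical that neglecting stator transients is exact on an invariant manifold when the resistance is zero (Kokotović and Sauer, 1989). We know of no result that transfers the global behavior of a multi-machine swing model to the electromagnetic model uniformly in the network time constants.

We make three contributions.

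First, we prove such a transfer for arbitrary losses and loading (Theorem 5). The small parameter is the speed of the swing dynamics relative to the AC frequency. Its threshold depends on the swing model, the filters and a bound on ringing, but not on the dimension or the decay rates of the network. The global part assumes hyperbolic equilibria and a strict Lyapunov function for the swing model.

Second, for low-loss RLC networks with no resonance at or below the AC frequency, we replace slowness by an explicit local inequality (Theorem 6). The result assumes nondegenerate power flows. It is global at light load and regional otherwise.

Third, we show that the constant in this inequality is optimal (Proposition 9). We also show that the resonance condition cannot be dropped, and that the matched amplitude law cannot be replaced by a flatter one (Theorem 8).

Section 2 introduces the models. Section 3 proves the transfer theorem, and Section 4 treats low-loss networks. Section 5 works through an example, and Section 6 concludes.

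## 2. The Multi-Converter Model & the Swing Model

### 2.1 Preliminaries

Balanced three-phase signals are written as complex numbers in the $\alpha\beta$-frame, with $j^2=-1$. The entrywise product is $\circ$, the all-ones vector is $\mathbf 1$, and $|\cdot|$ is the Euclidean norm. For $\theta\in\mathbb T^N$ we put $z=(e^{j\theta_k})_k$. The torus of angles modulo a common rotation is $\Theta$, with tangent space $\mathbf 1^\perp$.

The *index* of a hyperbolic equilibrium is its number of eigenvalues with positive real part. The letters $c,C$ denote positive constants that may change from line to line.

We use three standard results.

- *Inertia theorem* (Ostrowski and Schneider, 1962). If $P=P^\top$ and $PF+F^\top P\prec0$, then $P$ is nonsingular, $F$ is hyperbolic, and the index of $F$ is the number of negative eigenvalues of $P$.
- *Bounded real lemma* (Zhou et al., 1996). Consider a Hurwitz linear system with input $r$ whose output is its state $\xi$. If its $H_\infty$ norm is below $\gamma$, some positive definite Hermitian form $S$ satisfies $\dot S\le-|\xi|^2+\gamma^2|r|^2$.
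- *Total stability*, a consequence of the converse Lyapunov theorem of Wilson (1969). Fix a compact asymptotically stable set, a neighborhood of it, and a compact subset of its basin. Under uniformly small additive disturbances, solutions starting near that subset remain in a fixed compact set and eventually remain in the neighborhood.

### 2.2 Converter and network model

Each of $N$ converters follows the averaged model, matching control and proportional DC control of Arghir et al. (2017). Omitting the index $k$,

$$
\begin{aligned}
&\dot\theta=\eta v_{dc},\qquad m=\mu je^{j\theta},\qquad v_x=\tfrac12 m v_{dc},\\
&C_{dc}\dot v_{dc}=-G_{dc}v_{dc}+i_{dc,ref}-K_p(v_{dc}-v_{dc,ref})-\tfrac12\operatorname{Re}(\bar m i).
\end{aligned}
$$

Here $i$ is the current in the filter inductor $L$. Parameters may differ between converters, but $\omega_0=\eta v_{dc,ref}>0$ is common. Define

$$
\omega=\eta v_{dc},\quad \psi=\frac{\mu}{2\eta},\quad M=\frac{C_{dc}}{\eta^2},\quad D=\frac{G_{dc}+K_p}{\eta^2},\quad \tau=\frac{i_{dc,ref}-G_{dc}v_{dc,ref}}{\eta}.
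$$

Then $v_x=\frac{d}{dt}(\psi e^{j\theta})$. The switching voltage is the exact derivative of a bounded flux, and all our positive results rest on this identity.

Filters, lines and loads form a linear circuit. Each inductor has a series resistance and each capacitor a shunt conductance. Scale the circuit state $x\in\mathbb C^n$ so that the stored energy is $\frac12|x|^2$. With $\tilde\omega=\omega-\omega_0\mathbf 1$ and positive diagonal matrices $M,D$, the *full model* is

$$
\begin{aligned}
\dot\theta&=\omega,\\
M\dot\omega&=-D\tilde\omega+\tau-\operatorname{Im}(\bar z\circ B^\top x),\\
\dot x&=Ax+B\dot z,\qquad A=J-R .
\end{aligned}\tag{1}
$$

The matrices are real, $J=-J^\top$, $R=R^\top\succ0$, and $(B^\top x)_k=\psi_ki_k$. An *RL network* has $J=0$. The same equations describe non-salient SMs with constant excitation.

The stored energy is at least that of the filter inductors. Hence

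$$B^\top B\preceq K:=\operatorname{diag}(\psi_k^2/L_k).\tag{2}$$

The key dimensionless parameter is

$$
\kappa=\max_k\frac{K_k}{\omega_0D_k}=\max_k\frac{\mu_k^2}{4\omega_0L_k(G_{dc,k}+K_{p,k})}.\tag{3}
$$

On a power base $S_b$ and voltage base $\omega_0\psi$, the per-unit droop is $S_b/(\omega_0^2D)$ and the per-unit filter reactance is $LS_b/(\omega_0\psi^2)$. Thus $\kappa$ is the largest ratio of droop to filter reactance.

We study (1) modulo the symmetry $(\theta,x)\mapsto(\theta+\beta\mathbf 1,e^{j\beta}x)$. A *steady state* is an equilibrium of the quotient system, that is, a synchronous sinusoidal solution. Convergence, stability and hyperbolicity refer to the quotient.

### 2.3 The swing model

For $\Omega>0$ put

$$
X(\Omega)=j\Omega(j\Omega-A)^{-1}B=B+A(j\Omega-A)^{-1}B,\qquad \Gamma(\Omega)=B^\top X(\Omega).\tag{4}
$$

If all angles rotate at frequency $\Omega$, the sinusoidal network state is $X(\Omega)z$. Substituting $x=X(\omega_0)z$ in (1) gives the *swing model* on $\Theta\times\mathbb R^N$:

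$$
\dot\theta=\tilde\omega,\qquad M\dot{\tilde\omega}=-D\tilde\omega+\tau-\operatorname{Im}(\bar z\circ\Gamma z),\tag{5}
$$

where $\Gamma=\Gamma(\omega_0)$. This is the classical multi-machine model, with transfer conductances.

We call (5) *regular* if its equilibria are hyperbolic and some $C^2$ function has strictly negative derivative along (5) at every other point. Such a function exists whenever the equilibria are the only chain-recurrent points (Conley, 1978; Bernard and Suhr, 2018). It need not be a physical energy.

We measure the *ringing* of the network by the total variation of its free responses:

$$
Q(A)=\sup_{|a|=|b|=1}\int_0^\infty|a^*Ae^{At}b|\,dt .
$$

This number is unchanged when $A$ is multiplied by a positive constant, so it does not restrict the decay rates. Every RL network has $Q(A)=1$: in an orthonormal eigenbasis of $R$, the integral is at most $\sum_m|a_m||b_m|$, with equality for an eigenvector.

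If $Q(A)\le Q$, the Fourier transform of $Ae^{At}$ gives, for real $\Omega\neq0$,

$$
\|A(j\Omega-A)^{-1}\|\le Q,\qquad \|(j\Omega-A)^{-1}\|\le\frac{1+Q}{|\Omega|}.\tag{6}
$$

## 3. Validity of the Swing Model under Matching Control

### 3.1 An exact swing representation

Different steady states of an islanded network have different frequencies. We therefore allow the reference frequency to depend on the angles. Define

$$
F(\theta,\Omega)=(\Omega-\omega_0)D\mathbf 1-\tau+\operatorname{Im}(\bar z\circ\Gamma(\Omega)z).
$$

**Lemma 1 (Exact representation).** *Let $\Omega:\Theta\to(0,\infty)$ be smooth, and set*

$$
w=\omega-\Omega(\theta)\mathbf 1,\qquad \xi=x-X(\Omega(\theta))z,\qquad f(\theta)=F(\theta,\Omega(\theta)).
$$

*Put $u=jw\circ z$ and $\Delta=\operatorname{Im}(\bar z\circ B^\top\xi)$. Then $\dot\theta=w$ on $\Theta$, $\dot\Omega=\nabla\Omega^\top w$, and*

$$
\begin{aligned}
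M\dot w&=-Dw-f(\theta)-M\mathbf 1\dot\Omega-\Delta,\\
\dot\xi&=A(\xi-r),\\
r&=(j\Omega-A)^{-1}Bu-j(j\Omega-A)^{-2}Bz\,\dot\Omega .
\end{aligned}\tag{7}
$$

*Moreover, $w^\top\Delta=\operatorname{Re}(\xi^*Bu)$ and $|Bu|^2\le\kappa\omega_0\,w^\top Dw$.*

**Proof.** The equation for $w$ follows by substitution. Since $\dot z=j\Omega z+u$,

$$
\dot\xi=A\xi+\big(AX+j\Omega(B-X)\big)z+(B-X)u-X'z\,\dot\Omega .
$$

By (4), the second term vanishes, $B-X=-A(j\Omega-A)^{-1}B$, and $X'=-jA(j\Omega-A)^{-2}B$. This proves (7). The last two claims follow from the definition of $u$, (2) and (3). ∎

The input in (7) is multiplied by $A$. A slowly decaying network mode is therefore excited proportionally weakly. The next result quantifies this without any smallness assumption.

**Proposition 2 (Error of the phasor approximation).** *Take $\Omega\equiv\omega_0$, so that $w=\tilde\omega$.*

1. *If $Q(A)\le Q$, every solution satisfies*
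$$
\big|\big(B^\top\xi(t)-B^\top e^{At}\xi(0)\big)_k\big|\le Q(1+Q)\sum_l\sqrt{K_kK_l}\,\sup_{0\le s\le t}\frac{|\tilde\omega_l(s)|}{\omega_0}.
$$
*For RL networks, the factor $Q(1+Q)$ can be replaced by $1$.*
2. *For RL networks, $S=\frac12\xi^*(I+\omega_0R^{-1})\xi$ satisfies $\dot S\le\tilde\omega^\top\Delta+\frac\kappa2\tilde\omega^\top D\tilde\omega$.*

**Proof.** By (7),

$$
\xi(t)-e^{At}\xi(0)=-\int_0^tAe^{A(t-s)}(j\omega_0-A)^{-1}Bu(s)\,ds .
$$

Column $l$ of $B$ has norm at most $\sqrt{K_l}$. Statement 1 follows from the definition of $Q(A)$ and (6). For RL networks use $\|(j\omega_0+R)^{-1}\|\le1/\omega_0$.

For statement 2, diagonalize $R$. Let $y$ and $b$ be the components of $\xi$ and $Bu$ along an eigenvector with eigenvalue $\rho$. Their contribution to $\dot S-\tilde\omega^\top\Delta$ is

$$
-(\rho+\omega_0)|y|^2+\operatorname{Re}\Big(\frac{(1-j)\omega_0}{\rho+j\omega_0}\,\bar yb\Big)\le-\omega_0|y|^2+\sqrt2|y||b|\le\frac{|b|^2}{2\omega_0}.
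$$

Sum over the eigenvectors and use Lemma 1. ∎

In the energy balance, the dynamics of an RL network thus cancel at most the fraction $\kappa/2$ of the damping, whatever the topology and the resistances.

### 3.2 Two auxiliary results

**Lemma 3 (Perturbed power flows).** *Let $f^\circ$ be a smooth vector field on $\Theta$ or on its universal cover. Let $\mathcal N$ be a compact set in which all zeros of $f^\circ$ are interior and nondegenerate. Suppose $f-f^\circ=O(\delta)$ in $C^1$. For small $\delta$, the zeros of $f$ in $\mathcal N$ are nondegenerate. A smooth diffeomorphism $h$, with $h-\mathrm{id}=O(\delta)$ in $C^2$, maps them onto those of $f^\circ$, and*

$$|f^\circ\circ h-f|\le C\delta|f|\quad\text{on }\mathcal N .$$

**Proof.** By the inverse function theorem and compactness, $f$ has one zero $\theta_i=\theta_i^\circ+O(\delta)$ near each zero $\theta_i^\circ$, and no others in $\mathcal N$. Also $|f(\theta)|\ge c|\theta-\theta_i|$ near $\theta_i$, and $|f|\ge c$ elsewhere.

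Put $h(\theta)=\theta+\sum_i\chi_i(\theta)(\theta_i^\circ-\theta_i)$, where the $\chi_i$ are fixed cutoffs with disjoint supports, equal to one near $\theta_i^\circ$. The function $f^\circ\circ h-f$ is $O(\delta)$ in $C^1$ and vanishes at each $\theta_i$. The bound follows. ∎

**Lemma 4 (Convergence and index).** *Let $V=W(\theta,w)+S(\xi)$, with $W$ of class $C^2$ and $S$ a positive definite Hermitian form. Suppose that, for $(\theta,w)$ in an open set and for all $\xi$,*

$$\dot V\le-c\,(|f|^2+|w|^2+|\xi|^2).\tag{8}$$

*Suppose that at each point $(\theta_i,0)$ of this set with $f(\theta_i)=0$, the derivative of $f$ is injective and $\nabla W=0$. Then:*

1. *Every solution that remains in a compact subset of this region converges to a steady state $(\theta_i,0,0)$.*
2. *Each of these steady states is hyperbolic, with index equal to the Morse index of $W$ at $(\theta_i,0)$.*
3. *The solutions converging to those of positive index form a null set.*

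**Proof.** The function $V$ descends to the quotient, which has coordinates $(\theta,w,\bar z_1\xi)$. The zeros of the right side of (8) are isolated, so LaSalle's principle gives statement 1.

Expanding (8) to second order at a steady state gives a strict Lyapunov inequality between the Hessian of $V$ and the Jacobian. Since $S$ is positive definite, the inertia theorem gives statement 2. Stable manifolds of positive codimension are null sets, which gives statement 3. ∎

### 3.3 Transfer of transients and of the global phase portrait

Fix $M,D,K,Q$ and a *reference swing model* (5) with data $\tau^\circ,\Gamma^\circ$. Call a full model *$\delta$-admissible* if it has these $M,D$, satisfies (2) and $Q(A)\le Q$, and

$$
\omega_0^{-1}+|\tau-\tau^\circ|+\|\Gamma(\omega_0)-\Gamma^\circ\|\le\delta .
$$

The dimension, topology and time constants of its network are otherwise arbitrary.

At a fixed AC frequency, replacing $(M,D)$ by $(\lambda^2M,\lambda D)$ is equivalent, after rescaling time, to multiplying $\omega_0$ and $A$ by $\lambda$. This preserves $Q(A)$ and the swing phase portrait, and divides $\kappa$ by $\lambda$. The bound on $\omega_0^{-1}$ is therefore a bound on $\kappa$.

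**Theorem 5 (Uniform validity of the swing model).** *The following statements hold for every $\delta$-admissible full model, provided $\delta$ is small enough. The threshold and all $O(\delta)$ constants depend only on the fixed data above and, in statement 1, on $\mathcal A,\mathcal U,\mathcal C,b$.*

1. *Transients. Let $\mathcal A$ be a compact asymptotically stable set of the reference model, $\mathcal U$ a neighborhood of it, $\mathcal C$ a compact subset of its basin, and $b>0$. If $(\theta,\tilde\omega)(0)\in\mathcal C$ and $|x(0)|\le b$, then $(\theta,\tilde\omega)$ eventually remains in $\mathcal U$.*

   *If $\mathcal A$ is a hyperbolic equilibrium, then $(\theta,\tilde\omega)$ stays within $O(\delta)$ of the reference solution for all $t\ge0$. The full solution then converges to an exponentially stable steady state.*

2. *Global behavior. Let the reference model be regular. Then its equilibria are in bijection with the steady states of (1). Corresponding points are $O(\delta)$ apart in $(\theta,\tilde\omega)$ and are hyperbolic with equal index. Every solution of (1) converges to a steady state, and almost every solution converges to a stable one.*

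**Proof.** *Step 1: the reference frequency.* Write $\Omega=\omega_0+\sigma$. By (4) and (6), the $p$-th derivative of $\Gamma$ is $O(\delta^p)$ for bounded $\sigma$. Hence, on bounded ranges of $\sigma$, the function $F$ is $O(\delta)$-close in $C^3$ to

$$
F^\circ(\theta,\sigma)=\sigma D\mathbf 1-\tau^\circ+\operatorname{Im}(\bar z\circ\Gamma^\circ z).
$$

The function $\mathbf 1^\top F^\circ$ is affine in $\sigma$ with positive slope. Let $\sigma^\circ(\theta)$ be its zero, and put $f^\circ=F^\circ(\theta,\sigma^\circ)$. The implicit function theorem gives a smooth $\sigma(\theta)$ with $\mathbf 1^\top f=0$, and

$$\sigma-\sigma^\circ=O(\delta),\qquad f-f^\circ=O(\delta)\quad\text{in }C^2 .$$

We apply Lemma 1 with this $\Omega$. By (6), $|r|\le C\delta|w|$.

In the coordinates $w=\tilde\omega-\sigma^\circ\mathbf 1$, the reference model is

$$
\dot\theta=w,\qquad M\dot w=-Dw-f^\circ(\theta)-M\mathbf 1(\nabla\sigma^\circ)^\top w.\tag{9}
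$$

At an equilibrium, $w$ is a multiple of $\mathbf 1$. Since $\mathbf 1^\top f^\circ=0$, this forces $w=0$ and $f^\circ=0$. At a hyperbolic equilibrium the zero of $f^\circ$ is nondegenerate, since otherwise the Jacobian would have a kernel.

*Step 2: a Lyapunov function for the reference model.* Assume regularity, and let $d$ be the distance to the finite set of equilibria of (9). We construct a $C^2$ function $W^\circ$, tending to $+\infty$ with $|w|$, such that

$$
\dot W^\circ\le-d^2\ \text{ along (9)},\qquad |\nabla W^\circ|\le Cd.\tag{10}
$$

Let $W_0$ be the function provided by regularity. At an equilibrium, $\dot W_0$ is maximal and the Jacobian is invertible, so $\nabla W_0=0$ there.

By hyperbolicity, each equilibrium has a local quadratic form $q_i$ with $\dot q_i\le-d^2$ nearby. Put $W_1=W_0+a\sum_i\chi_iq_i$, with cutoffs $\chi_i$ supported in these neighborhoods and equal to one near the equilibria. Where the cutoffs vary, $\dot W_0$ is negative and bounded away from zero. For small $a>0$, it follows that $\dot W_1\le-cd^2$ on each compact set.

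Let $E=\frac12(w+\sigma^\circ\mathbf 1)^\top M(w+\sigma^\circ\mathbf 1)$ be the kinetic energy. The torque in (5) is bounded, so $\dot E\le-cd^2$ for $E\ge E_0$, where $E_0$ exceeds all equilibrium values. Choose smooth functions $\chi,g$ such that:

- $\chi=1$ below $2E_0$ and $\chi=0$ above $3E_0$;
- $g$ is nondecreasing, vanishes below $E_0$, and has slope one above $2E_0$.

For large $\Lambda$, a positive multiple of $\chi(E)W_1+\Lambda g(E)$ satisfies (10). By the inertia theorem, its Morse index at each equilibrium is the index of that equilibrium.

*Step 3: a Lyapunov function for the full model.* Take $h$ from Lemma 3 with $\mathcal N=\Theta$, and put $W(\theta,w)=W^\circ(h(\theta),w)$. From now on evaluate $d$ at $(h(\theta),w)$. It is comparable to $|f|+|w|$.

By (7) and Lemma 3, the pair $(h(\theta),w)$ solves (9) up to an error of size $C\delta d+C|\xi|$. For small $\delta$, (10) gives

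$$\dot W\le-\tfrac12d^2+C_1|\xi|^2 .$$

By (6), the system $\dot\xi=A(\xi-r)$ has $H_\infty$ norm at most $Q$. The bounded real lemma gives a positive definite $S$ with

$$\dot S\le-|\xi|^2+4Q^2|r|^2\le-|\xi|^2+C\delta^2d^2 .$$

The form $S$ depends on the network and may be very large. The constants in this inequality do not depend on the network. Hence, for uniformly small $\delta$,

$$V=W+(C_1+1)S\qquad\text{satisfies}\qquad\dot V\le-\tfrac14d^2-|\xi|^2 .$$

The sublevel sets of $V$ are compact, so Lemma 4 applies to all solutions. There are no further steady states, because every solution converges to one of those found. This proves statement 2.

*Step 4: transients.* Regularity is no longer assumed. Use Lemma 1 with $\Omega\equiv\omega_0$. By (6), $|\xi(0)|\le C$.

The free response $e^{At}\xi(0)$ may last arbitrarily long, but its torque oscillates. Define

$$p=\bar z\circ B^\top(A-j\omega_0)^{-1}e^{At}\xi(0).$$

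Since $\|e^{At}\|\le1$, we have $|p|\le C\delta$. Differentiation gives

$$\dot p=\bar z\circ B^\top e^{At}\xi(0)-j\tilde\omega\circ p .$$

Put $\hat\omega=\tilde\omega+M^{-1}\operatorname{Im}p$. The torque of the free response cancels in the equation for $\hat\omega$. By Proposition 2, $(\theta,\hat\omega)$ solves the reference model up to an additive error bounded by

$$C\delta\Big(1+\sup_{s\le t}|\tilde\omega(s)|\Big).$$

This error is $O(\delta)$ as long as $(\theta,\tilde\omega)$ stays within distance one of the compact set supplied by total stability. During that time $(\theta,\hat\omega)$ stays in the set. Since $\hat\omega-\tilde\omega=O(\delta)$, there is no first exit time. Total stability, applied with a neighborhood slightly smaller than $\mathcal U$, proves the first claim.

Now let $\mathcal A$ be a hyperbolic equilibrium. After a time that is uniform on $\mathcal C$, the reference solution lies well inside an ellipsoid on which the flow contracts a quadratic norm. Until then, Gronwall's inequality bounds the distance $e$ between the two solutions by $O(\delta)$. Afterwards $\dot e\le-ce+C\delta$. This proves the estimate for all times.

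Finally, (10) holds near $\mathcal A$ with a positive definite quadratic $W^\circ$. Steps 1 and 3, with $\mathcal N$ a small ball, give (8) in a fixed neighborhood of $\mathcal A$ and for all $\xi$. The solution eventually remains in this neighborhood, where the decrease of $V$ bounds $\xi$. Lemma 4 gives convergence to a steady state of index zero. ∎

In particular, for a regular reference model and small $\delta$, the full model is almost globally asymptotically stable if and only if the swing model is. Statement 1 allows the large current offsets left by a fault. It also transfers attractors on which synchronism is lost.

## 4. Sharp Conditions for Low-Loss Networks

Theorem 5 requires $\kappa$ to be small, and its threshold depends on the ringing. We now let all losses tend to zero with the converters fixed. The network transients then last longer than every other time scale, and the ringing may be unbounded. Let

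$$
A=J-\varepsilon R_1,\qquad \tau=\tau^\circ+\varepsilon\tau^1,\qquad R_1\succ0,\quad\mathbf 1^\top\tau^\circ=0 .\tag{11}
$$

AC conductances, including resistive loads, are of order $\varepsilon$. The vector $\tau^\circ$ describes power exchanged between the DC sides. Constants in this section may depend on all data except $\varepsilon$.

Call $\nu\in\mathbb R$ a *natural frequency* if $j\nu$ is an eigenvalue of $J$, and let $\Pi_\nu$ be the orthogonal projection onto its eigenspace. If $\omega_0$ is not a natural frequency, then $\Gamma(\omega_0)$ tends to the Hermitian matrix

$$\Gamma^\circ=\sum_\nu\frac{\omega_0}{\omega_0-\nu}B^\top\Pi_\nu B .$$

The limiting swing model is $M\ddot\theta+D\dot\theta+\nabla U=0$ in the frame rotating at $\omega_0$, with the classical potential

$$U(\theta)=\tfrac12z^*\Gamma^\circ z-\tau^{\circ\top}\theta .$$

The function $U$ is defined on $\mathbb R^N/\operatorname{span}\mathbf 1$, and on $\Theta$ if $\tau^\circ=0$.

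### 4.1 A decentralized condition for global convergence

**Theorem 6 (Droop below twice the reactance).** *Consider (1) with (11) and any positive inertias. Assume that $\kappa<2$ and that no natural frequency lies in $(0,\omega_0]$.*

1. *Global behavior. Suppose $\tau^\circ=0$ and all critical points of $U$ on $\Theta$ are nondegenerate. For all small $\varepsilon>0$, the steady states are in bijection with these critical points. Their angles are $O(\varepsilon)$-close to them, and their frequencies are $\omega_0+O(\varepsilon)$. Each is hyperbolic, with index equal to the corresponding Morse index. Every solution converges to a steady state, and almost every solution converges to one associated with a local minimum.*

2. *Energy-function method. Let $\tau^\circ$ be arbitrary. Let $\mathcal W$ be a bounded component of $\{U<\ell\}$ whose closure contains only nondegenerate critical points, and let $\ell'<\ell$. There is $a>0$ such that, for all small $\varepsilon>0$, every solution starting with*
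$$
\theta\in\mathcal W,\qquad U(\theta)+\tfrac12\tilde\omega^\top M\tilde\omega\le\ell',\qquad|x-X(\omega_0)z|^2\le a\varepsilon
$$
*keeps $\theta$ in $\mathcal W$ and converges to a steady state.*

**Proof.** *Step 1: the reference frequency.* The function $F$ is smooth in $(\varepsilon,\Omega)$ near $(0,\omega_0)$. At $\varepsilon=0$ the matrix $\Gamma(\Omega)$ is Hermitian, so $\mathbf 1^\top F=(\Omega-\omega_0)\mathbf 1^\top D\mathbf 1$. The implicit function theorem gives $\Omega(\theta)$ with $\mathbf 1^\top f=0$ and

$$\Omega=\omega_0+O(\varepsilon),\qquad f=\nabla U+O(\varepsilon)\quad\text{in }C^2 .$$

In Lemma 1 we then have

$$\dot\Omega=O(\varepsilon|w|),\qquad r=(j\omega_0-J)^{-1}Bu+O(\varepsilon|w|).$$

Apply Lemma 3 with $f^\circ=\nabla U$. For statement 1 take $\mathcal N=\Theta$. For statement 2 take a compact neighborhood of $\overline{\mathcal W}$ containing no further critical points. Then $U_\varepsilon=U\circ h$ satisfies

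$$|\nabla U_\varepsilon-f|\le C\varepsilon|f|\quad\text{on }\mathcal N.\tag{12}$$

*Step 2: a storage function for the network.* Let $P_\nu(\varepsilon)$ be the spectral projection of $A$ for the eigenvalues near $j\nu$. It is analytic in $\varepsilon$, with $P_\nu(0)=\Pi_\nu$ (Kato, 1976, Ch. II). The matrix $T=\sum_\nu P_\nu(\varepsilon)\Pi_\nu=I+O(\varepsilon)$ makes $T^{-1}AT$ block diagonal on the eigenspaces of $J$.

A commutator with $J$ has zero diagonal blocks. The blocks of $T^{-1}AT$ are therefore

$$A_\nu=j\nu-\varepsilon R^{(\nu)}+O(\varepsilon^2),$$

where $R^{(\nu)}\succ0$ is the compression of $R_1$ to the eigenspace.

Put $y=T^{-1}\xi$, $y_\nu=\Pi_\nu y$ and $b_\nu=\Pi_\nu Bu$. Then

$$
\dot y_\nu=A_\nu\Big(y_\nu-\frac{b_\nu}{j(\omega_0-\nu)}+O(\varepsilon|w|)\Big),
$$

$$
w^\top\Delta=\sum_\nu\operatorname{Re}(y_\nu^*b_\nu)+O(\varepsilon|w||y|).
$$

For $\nu\ne0$, let $S_\nu=\frac12(1-\omega_0/\nu)|y_\nu|^2$. The weight is positive precisely because $\nu\notin(0,\omega_0]$. The leading input term in $\dot y_\nu$ is $\nu b_\nu/(\nu-\omega_0)$, so

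$$
\dot S_\nu\le\operatorname{Re}(y_\nu^*b_\nu)-c\varepsilon|y_\nu|^2+C\varepsilon|y_\nu||w| .
$$

If $0$ is a natural frequency, let $S_0=\frac{\omega_0}{2\varepsilon}\,y_0^*(R^{(0)})^{-1}y_0$. Then

$$
\begin{aligned}
\dot S_0&=-\omega_0|y_0|^2+\operatorname{Re}(-jy_0^*b_0)+O\big(\varepsilon(|y_0|^2+|w|^2)\big)\\
&\le\operatorname{Re}(y_0^*b_0)-\omega_0|y_0|^2+\sqrt2|y_0||b_0|+C\varepsilon(|y_0|^2+|w|^2).
\end{aligned}
$$

Fix $\lambda\in(\kappa/2,1)$. Since $|b_0|\le|Bu|$, Young's inequality and Lemma 1 give

$$
\sqrt2|y_0||b_0|\le\lambda\omega_0|y_0|^2+\frac{\kappa}{2\lambda}\,w^\top Dw .
$$

Let $S=\sum_\nu S_\nu$. It is a positive definite Hermitian form in $\xi$, and $S\le C|\xi|^2/\varepsilon$. Summing the estimates and absorbing the terms $\varepsilon|y||w|$ yields

$$
\dot S\le w^\top\Delta+\frac{\kappa}{2\lambda}w^\top Dw+C\varepsilon|w|^2-c\varepsilon|\xi|^2 .\tag{13}
$$

*Step 3: the Lyapunov function.* Define

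$$
V=\tfrac12w^\top Mw+U_\varepsilon(\theta)+\varepsilon^{3/2}f(\theta)^\top Mw+S(\xi).
$$

Cross terms of this kind are standard for swing models with small transfer conductances (Chiang, 1989). Here the coefficient must lie between $\varepsilon^2$ and $\varepsilon$ in order of magnitude. From (7) and (12),

$$
\begin{aligned}
\tfrac{d}{dt}\big(\tfrac12w^\top Mw+U_\varepsilon\big)&\le-w^\top Dw-w^\top\Delta+C\varepsilon|w|^2+C\varepsilon|f||w|,\\
\tfrac{d}{dt}\big(f^\top Mw\big)&\le-\tfrac12|f|^2+C(|w|^2+|\xi|^2).
\end{aligned}
$$

Combine these with (13), and use $C\varepsilon|f||w|\le\frac14\varepsilon^{3/2}|f|^2+C^2\varepsilon^{1/2}|w|^2$. The terms $w^\top\Delta$ cancel, leaving

$$
\dot V\le-\Big(1-\frac{\kappa}{2\lambda}\Big)w^\top Dw+C\varepsilon^{1/2}|w|^2-\tfrac14\varepsilon^{3/2}|f|^2-(c\varepsilon-C\varepsilon^{3/2})|\xi|^2 .
$$

For each sufficiently small $\varepsilon$, this gives (8) for $\theta\in\mathcal N$ and all $w,\xi$, with a constant depending on $\varepsilon$.

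*Step 4: conclusion.* The $(\theta,w)$-part of $V$ has zero gradient at each $(\theta_i,0)$. Its Hessian there tends to $\operatorname{diag}(\nabla^2U,M)$ as $\varepsilon\to0$, so it has the Morse index of $U$. In statement 1, $V$ has compact sublevel sets, and Lemma 4 proves all claims.

In statement 2, initially $w=\tilde\omega+O(\varepsilon)$ and $|\xi|\le\sqrt{a\varepsilon}+C\varepsilon$. Hence $V\le\ell'+Ca+O(\varepsilon)$ at $t=0$. Whenever $\theta\in\partial\mathcal W$, minimizing over $w$ and $\xi$ gives $V\ge\ell-O(\varepsilon)$. For small $a$ and $\varepsilon$, the boundary is never reached. The bound on $V$ then bounds $w$ and $\xi$, and Lemma 4 applies. ∎

The next consequence includes the two-converter topology simulated by Arghir et al. (2017), with its LC filters and line capacitance.

**Corollary 7 (Almost global power sharing).** *Under the assumptions of Theorem 6(1), suppose that $U$ has only one local minimum. Then, for small $\varepsilon$, the full model has an almost globally asymptotically stable steady state. If $\tau$ is proportional to $D\mathbf 1$, the switching-node powers in this state are proportional to the $D_k$. For $N=2$, all assumptions on $U$ hold whenever $\Gamma^\circ_{12}\ne0$.*

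**Proof.** The first claim follows from Theorem 6. At a steady state of frequency $\Omega$, converter $k$ delivers the power $\Omega(\tau_k-D_k(\Omega-\omega_0))$, which gives the second. For $N=2$, we have $U=\text{const}+|\Gamma_{12}^\circ|\cos(\theta_1-\theta_2-\arg\Gamma^\circ_{12})$. ∎

### 4.2 Necessity of the assumptions

To isolate the role of exact matching, let the modulation amplitude vary with the DC voltage so that

$$v_x=j\psi\,\omega_0(\omega/\omega_0)^\alpha e^{j\theta},\qquad\omega>0 .$$

Matching control is $\alpha=1$. Dividing the modulation signal by the measured DC voltage gives $\alpha=0$, a source of constant amplitude as in frequency droop control. With entrywise powers, the closed loop is $\dot\theta=\omega$ and

$$
\begin{aligned}
M\dot\omega&=-D\tilde\omega+\tau-(\omega/\omega_0)^{\alpha-1}\circ\operatorname{Im}(\bar z\circ B^\top x),\\
\dot x&=Ax+j\omega_0B\big((\omega/\omega_0)^\alpha\circ z\big).
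\end{aligned}\tag{14}
$$

**Theorem 8 (Instability).** *Consider (14) with (11) and $\alpha\le1$. Assume that $\omega_0$ is not a natural frequency and that $\omega_0D_k>(1-\alpha)\tau_k^\circ$ for all $k$. Suppose there is a natural frequency $\nu$ such that $\Pi_\nu B\ne0$, the number $2\omega_0-\nu$ is not a natural frequency, and either*

- *$\nu=0$ and $\alpha<1$, or*
- *$0<\nu<\omega_0$.*

*Then there is a neighborhood of $\omega_0$ such that, for all small $\varepsilon>0$, every steady state with frequency in that neighborhood has an eigenvalue with positive real part.*

**Proof.** Otherwise there are steady states without such an eigenvalue along a sequence with $\varepsilon\to0$ and frequencies tending to $\omega_0$. Since $j\omega_0-J$ is invertible, a subsequence converges to a steady state of the lossless system with frequency $\omega_0$. The Jacobians in the rotating frames also converge. It suffices to show that the limit has an eigenvalue in the open right half-plane.

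Let $Z=\operatorname{diag}z$ at the limit, and let $\vartheta$ and $x_1$ be the variations of $\theta$ and $x$. The linearized network equation is

$$\dot x_1=(J-j\omega_0)x_1+jBZ(\alpha\dot\vartheta+j\omega_0\vartheta).$$

For each natural frequency $\nu'$ define

$$
H_{\nu'}=Z^*B^\top\Pi_{\nu'}BZ\succeq0,\qquad d_{\nu'}=\omega_0-\nu',\qquad c_{\nu'}=\alpha-\frac{\omega_0}{d_{\nu'}} .
$$

Eliminate $x_1$ and its conjugate, using

$$\frac{\alpha s+j\omega_0}{s+jd_{\nu'}}=\frac{\omega_0}{d_{\nu'}}+\frac{c_{\nu'}s}{s+jd_{\nu'}} .$$

A point $s$ with $\operatorname{Re}s>0$ is then an eigenvalue whenever the matrix

$$
\Phi(s)=Ms+D'+\frac{\nabla^2U}{s}+\frac12\sum_{\nu'}c_{\nu'}\Big(\frac{H_{\nu'}}{s+jd_{\nu'}}+\frac{\bar H_{\nu'}}{s-jd_{\nu'}}\Big)
$$

is singular. Here $D'=D-(1-\alpha)\operatorname{diag}(\tau^\circ)/\omega_0\succ0$.

Suppose $\Phi$ is invertible throughout the open right half-plane. On the imaginary axis, away from its poles, the Hermitian part of $\Phi$ is $D'$. Thus the rational matrix $\Phi^{-1}$ is bounded on that axis and has nonnegative Hermitian part there. It also tends to zero at infinity. By the minimum principle, $\Phi^{-1}$, and hence $\Phi$, has nonnegative Hermitian part in the open right half-plane.

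Since $2\omega_0-\nu$ is not a natural frequency, the residue of $\Phi$ at $-jd_\nu$ is $\frac12c_\nu H_\nu$. In both cases of the theorem, $c_\nu<0$ and $H_\nu\neq0$. The Hermitian part of $\Phi(t-jd_\nu)$ therefore has a negative eigenvalue for small $t>0$, a contradiction. ∎

The condition $\Pi_0B\ne0$ holds as soon as two converters are joined by a path of inductors. Since RL networks have $Q(A)=1$, both Theorem 5 and Theorem 6 fail for every $\alpha<1$. We make no claim about $\alpha>1$.

The two mechanisms are familiar as synchronous resonance (Zhao et al., 2024) and subsynchronous resonance (Anderson et al., 1990). Both are instances of damping destabilizing a mode of negative energy (Bloch et al., 1994). Theorem 8 shows that, in the low-loss limit, no increase of inertia or DC gain removes them.

**Proposition 9 (The constant two is optimal).** *For every converter with $\kappa>2$ and $\tau=0$ there is an inductive load that satisfies all other assumptions of Theorem 6(1), but for which, at every $\varepsilon>0$, the full model has an exponentially stable steady state with frequency in $(0,\varepsilon)$.*

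**Proof.** Choose the load inductance so small that $K'=\psi^2/(L+L_{load})>2\omega_0D$. Take $N=n=1$, $A=-\varepsilon$ and $B=\sqrt{K'}$. The steady-state frequencies are the zeros of

$$D(\Omega-\omega_0)+\frac{K'\varepsilon\Omega}{\varepsilon^2+\Omega^2}.$$

This function is negative at $0$ and positive at $\varepsilon$, so it has a zero $\Omega\in(0,\varepsilon)$.

With $g=1-\bar zx/\sqrt{K'}$, the dynamics are

$$\dot g=\varepsilon-(\varepsilon+j\omega)g,\qquad M\dot\omega=-D\tilde\omega+K'\operatorname{Im}g .$$

Put $k=K'\varepsilon/(\varepsilon^2+\Omega^2)$. The characteristic polynomial at this steady state is

$$\sum_ia_is^i=(Ms+D)\big((s+\varepsilon)^2+\Omega^2\big)+k(\varepsilon s+\varepsilon^2-\Omega^2).$$

All coefficients are positive, and

$$a_2a_1\ge MD(\varepsilon^2+\Omega^2)+2Mk\varepsilon^2>a_3a_0 .$$

The Routh–Hurwitz criterion gives stability. ∎

The swing model of this example predicts global convergence to the frequency $\omega_0+O(\varepsilon)$. It misses an attractor at which the DC voltage has collapsed.

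## 5. Analytical case study

The single-converter study of Arghir et al. (2017) uses $\mu=0.33$, $L=5\cdot10^{-4}$, $R=0.1$, $C_{dc}=10^{-3}$, $G_{dc}+K_p=1.1$ and $\omega_0=100\pi$, in SI units. These values give $\kappa\approx0.16$, well below two.

The DC-link time constant is about $0.9$ ms, while the filter has $L/R=5$ ms. The ordering assumed by singular perturbation theory is thus already reversed in this design. We have not evaluated the thresholds on $\delta$ and $\varepsilon$, so these numbers do not certify that particular experiment.

To compare amplitude laws, connect two identical converters (14) directly through their filter inductors, with $\tau=0$ and $\rho=R/L$. At the in-phase steady state, the angle difference has the characteristic equation

$$(Ms^2+Ds)\big((s+\rho)^2+\omega_0^2\big)+K\big(\alpha s(s+\rho)+\omega_0^2\big)=0 .$$

In the limit $M=0$, and for $\alpha\ge0$, its Routh–Hurwitz condition is

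$$(2\rho+\alpha\kappa\omega_0)(\rho^2+\omega_0^2+\alpha\kappa\omega_0\rho)>\kappa\omega_0^3 .$$

For $\alpha=1$ this holds at every resistance. For $\alpha=0$ it becomes $\kappa<2(\rho/\omega_0)(1+\rho^2/\omega_0^2)$, the familiar restriction of the droop to about twice the resistance. At $\kappa=0.16$, the constant-amplitude design loses stability when $\omega_0L/R$ exceeds about $13$.

## 6. Conclusions

Under matching control the switching voltage is the derivative of a bounded flux, so slow network modes are only weakly excited. We used this to transfer the attractors of the swing model, and its global convergence when it is regular, to the electromagnetic model. The transfer needs bounded ringing and swing dynamics that are slow relative to the AC frequency, but no bound on the network time constants.

In low-loss networks with nondegenerate power flows and no resonance in $(0,\omega_0]$, a droop below twice the filter reactance gives global convergence at light load and validates the energy-function method. The constant two cannot be improved.

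The analysis assumes averaged, balanced converters with constant modulation amplitude, linear AC loads and no current limits. Explicit values for the thresholds on $\delta$ and $\varepsilon$ remain to be found, as does a global result for heavily loaded networks with arbitrarily lightly damped resonances.
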